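# Beyond the Naive Algorithm in Smoothed Online Learning: Order-Optimal Competitive Ratios for Nonconvex Polyhedral Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online learning with $\alpha$-polyhedral hitting costs that need not be convex. For $0<\alpha<1$, the best known competitive ratio is $2/\alpha$, attained by the naive algorithm that follows the minimizers, and the optimal deterministic ratio was left open by Zhang et al. (2026). We determine this ratio up to an absolute constant factor. For every dimension $d$, every norm on $\mathbb R^d$ and every $\alpha\in(0,1]$, it lies between $\frac14\alpha^{-d/(d+1)}$ and $43\,\alpha^{-d/(d+1)}$. The upper bound improves $2/\alpha$ polynomially in each fixed dimension, and it is attained by a work function algorithm that does not know $\alpha$. We also improve the dimension-free guarantee. Under the $\ell_2$-norm, a new anchored greedy algorithm is $(\frac{45}{32\alpha}+\frac{31}{8})$-competitive for $\alpha\le\frac2{13}$, and no deterministic dimension-free ratio is below $\frac{7}{6\alpha}$. Under the $\ell_\infty$-norm, in contrast, $2/\alpha$ is exactly optimal. Finally, for nonconvex $\lambda$-quadratic growth functions, the anchored greedy algorithm reduces the ratio $1+\frac4\lambda$ to $(\frac{45}{32}+o(1))\frac1\lambda$ as $\lambda\to0$. This constant is within $1.6\%$ of optimal among deterministic algorithms.

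## 1. Introduction

In many sequential decision problems, revising a decision is expensive. A standard example is turning servers on and off in a data center (Lin et al., 2013). Smoothed online learning (SOL) models such problems by charging the learner both for its decisions and for its changes of decision.

The learner starts at a point $x_0$ of a domain $\mathcal X\subseteq\mathbb R^d$. In round $t$, it sees a hitting cost $f_t:\mathcal X\to\mathbb R_+$, chooses $x_t\in\mathcal X$, and pays $f_t(x_t)$ plus a switching cost $m(x_t,x_{t-1})$. With $u_0=x_0$, let
$$
\mathrm{ALG}=\sum_{t=1}^T\big(f_t(x_t)+m(x_t,x_{t-1})\big),\qquad
\mathrm{OPT}=\min_{u_1,\dots,u_T\in\mathcal X}\sum_{t=1}^T\big(f_t(u_t)+m(u_t,u_{t-1})\big).
$$
An algorithm is *$\rho$-competitive* if $\mathrm{ALG}\le\rho\,\mathrm{OPT}$ on every input.

**Motivation.** Suppose that $m$ is the $\ell_2$-distance and each $f_t$ is $\alpha$-polyhedral, meaning that it grows at rate at least $\alpha$ away from its minimizer. Zhang et al. (2026, Theorem 1) show that the *naive* algorithm, which plays the minimizer of $f_t$, is $\max(1,2/\alpha)$-competitive without any convexity. They also show that no deterministic algorithm does better when $\alpha\ge1$, and that no greedy algorithm with a fixed switching-cost weight does better for any $\alpha$.

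They leave two questions about nonconvex costs open. What is the optimal deterministic ratio for $0<\alpha<1$? And can the naive ratio $1+4/\lambda$ for $\lambda$-quadratic growth functions be improved? We answer the first up to an absolute constant factor, and the second affirmatively.

**Competitive Ratio in Fixed Dimension.** Our main result is that the optimal deterministic ratio for $\alpha$-polyhedral functions is
$$
\Theta\big(\alpha^{-d/(d+1)}\big),\qquad 0<\alpha\le1,
$$
with constants independent of $\alpha$, $d$ and the norm. The correct order is thus $\alpha^{-1/2}$ on the line and $\alpha^{-2/3}$ in the plane. It reaches $1/\alpha$ only when $d=\Omega(\log(1/\alpha))$. The upper bound follows from a packing argument in $\mathbb R^{d+1}$.

**Dimension-Free Competitive Ratio.** For bounds that must hold in all dimensions, the optimality of $2/\alpha$ depends on the norm. Under the $\ell_2$-norm, we reduce the leading constant from $2$ to $45/32$ and prove that it cannot be reduced below $7/6$. Under the $\ell_\infty$-norm, we prove that it cannot be reduced at all. For quadratic growth functions, the same methods place the optimal leading constant between $18/13\approx1.385$ and $45/32\approx1.406$, whereas the previous upper bound was $4$.

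**Organization.** Section 2 discusses earlier work. Sections 3 and 4 state the fixed-dimension and dimension-free results. Section 5 proves the theorems from lemmas that are established in the appendices, and Section 6 lists the remaining gaps.

## 2. Related Work

Our problem comes from SOL, and our main tool comes from metrical task systems.

### 2.1 Smoothed Online Learning

For convex $\alpha$-polyhedral functions, Chen et al. (2018) obtain the ratio $3+8/\alpha$ with online balanced descent (OBD). Lin et al. (2020) remove convexity by showing that the naive algorithm is $(1+2/\alpha)$-competitive. Zhang et al. (2021, 2026) sharpen this to $\max(1,2/\alpha)$, which is the closest earlier result and, to our knowledge, the best one for nonconvex costs. Rutten et al. (2023) use it in general normed spaces as the baseline for learning with unreliable predictions.

More is known under convexity. Sellke (2020) gives an $O(d)$ ratio for arbitrary convex hitting costs in any norm, and Christianson (2026) proves an $\Omega(d)$ lower bound for convex body chasing. Under the squared $\ell_2$-norm, Regularized OBD (R-OBD) is optimal for strongly convex functions (Goel et al., 2019). He et al. (2026) show that it also attains the exact optimal ratio for convex quadratic growth functions, which is asymptotic to $1/\sqrt\lambda$. These upper bounds do not apply to nonconvex costs, as Theorems 2 and 5 confirm. Table 1 compares the results that do.

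**Table 1.** Deterministic competitive ratios without convexity. The first four rows concern $\alpha$-polyhedral functions with $\alpha<1$. The last two concern $\lambda$-quadratic growth functions.

| Source | Switching cost | Upper bound | Lower bound |
|---|---|---|---|
| Zhang et al. (2026) | $\ell_2$, all $d$ | $2/\alpha$ | left open |
| Theorems 1 and 2 | any norm on $\mathbb R^d$ | $43\,\alpha^{-d/(d+1)}$ | $\frac14\alpha^{-d/(d+1)}$ |
| Theorems 3 and 4 | $\ell_2$, all $d$ | $\frac{45}{32\alpha}+\frac{31}8$ for $\alpha\le\frac2{13}$ | $\frac7{6\alpha}$ |
| Theorem 4 | $\ell_\infty$, all $d$ | $2/\alpha$ (naive, known) | $2/\alpha$ |
| Zhang et al. (2026) | squared $\ell_2$, all $d$ | $1+4/\lambda$ | left open |
| Theorem 5 | squared $\ell_2$, all $d$ | $\frac{45}{32\lambda}+4\lambda^{-2/3}$ for $\lambda\le\frac1{250}$ | $\frac{18}{13\lambda}$ |

### 2.2 Metrical Task Systems

SOL with arbitrary hitting costs on an $n$-point metric space is a metrical task system, for which the optimal deterministic ratio is $2n-1$ (Borodin et al., 1992). The work function algorithm attains this ratio. Its standard analysis bounds the cost of a round by an increase of the work function and then sums the increases over all $n$ states (Chrobak and Larmore, 1992; Borodin and El-Yaniv, 1998).

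The algorithm in Section 3 is the generalized work function algorithm studied by Burley (1996) and Sitters (2014), and our contribution is its analysis. As in Sellke (2020), we view the work function as a function on all of $\mathbb R^d$. Our lower bounds adapt the classical adversary that forbids the learner's current state and averages over several offline strategies (Manasse et al., 1990; Borodin et al., 1992).

## 3. Competitive Ratio in Fixed Dimension

In this section, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$ and $m(x,y)=\|x-y\|$.

**Definition 1.** A function $f:\mathcal X\to\mathbb R_+$ is *$\alpha$-polyhedral* if it has a minimizer $v$ such that $f(x)-f(v)\ge\alpha\|x-v\|$ for all $x\in\mathcal X$.

We write $v_t$ for the minimizer of $f_t$ and make the following assumption throughout.

**Assumption 1.** The domain $\mathcal X$ is closed, and each $f_t$ is lower semicontinuous.

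The domain may be nonconvex and unbounded. Assumption 1 only ensures that the minima below are attained. It can be dropped at an arbitrarily small additive cost: run the algorithm on the lower semicontinuous envelopes over the closure of $\mathcal X$, and play points of $\mathcal X$ that approximate its decisions and hitting costs with summable errors.

### 3.1 The Upper Bound

Define the *work function* on all of $\mathbb R^d$ by
$$
w_0(x)=\|x-x_0\|,\qquad w_t(x)=\min_{y\in\mathcal X}\big\{w_{t-1}(y)+f_t(y)+\|x-y\|\big\}. \tag{1}
$$
Thus $w_t(x)$ is the least cost of serving the first $t$ rounds and then moving to $x$. The algorithm selects
$$
x_t\in\operatorname*{argmin}_{y\in\mathcal X}\Big\{w_{t-1}(y)+f_t(y)+\frac13\|y-x_{t-1}\|\Big\}. \tag{2}
$$

**Theorem 1.** *Let $\alpha\in(0,1]$, and suppose that each $f_t$ is $\alpha$-polyhedral. For every $d\ge1$ and every norm on $\mathbb R^d$, algorithm (2) satisfies*
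$$
\mathrm{ALG}\le\frac{32}{3}\big(2\lceil1/\alpha\rceil\big)^{d/(d+1)}\,\mathrm{OPT}\le43\,\alpha^{-d/(d+1)}\,\mathrm{OPT}.
$$

**Remark:** Theorem 1 improves the ratio $2/\alpha$ by a factor of order $\alpha^{-1/(d+1)}$. On the line, the ratio is at most $16\sqrt{\lceil1/\alpha\rceil}$. The algorithm needs neither $\alpha$ nor $T$. Like the naive algorithm, it solves nonconvex minimization problems, and we make no claim about its running time.

### 3.2 The Lower Bound

The next theorem shows that no deterministic algorithm does better by more than a constant factor.

**Theorem 2.** *Let $\alpha\in(0,1]$, fix any norm on $\mathbb R^d$, and let $\mathcal X$ be the closed ball of radius $2$ around $x_0=0$. Suppose that a deterministic algorithm satisfies $\mathrm{ALG}\le\rho\,\mathrm{OPT}+C$ on all sequences of $\alpha$-polyhedral, $5$-Lipschitz functions, where $C$ is independent of the sequence. Then*
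$$
\rho\ge\tfrac14\,\alpha^{-d/(d+1)}.
$$

**Remark:** The constants in Theorems 1 and 2 are absolute, so the two bounds match even when $d$ grows as $\alpha\to0$. In particular, the naive algorithm is optimal up to a constant factor precisely when $d=\Omega(\log(1/\alpha))$.

## 4. Dimension-Free Competitive Ratio

In high dimension, Theorem 2 leaves room only for a better constant in front of $1/\alpha$. We now show that Euclidean geometry permits such an improvement.

### 4.1 The Anchored Greedy Algorithm

Both Euclidean switching costs have the form
$$
m(x,y)=|\psi(x)-\psi(y)|^2, \tag{3}
$$
where $\psi$ maps $\mathbb R^d$ into a Hilbert space with norm $|\cdot|$. For $m(x,y)=\frac12\|x-y\|_2^2$, take $\psi(x)=x/\sqrt2$. For $m(x,y)=\|x-y\|_2$, the existence of $\psi$ is due to Schoenberg (1938). Explicitly, take
$$
\psi(x)(g,s)=(\pi/2)^{1/4}\big(\mathbf 1\{s\le\langle g,x\rangle\}-\mathbf 1\{s\le0\}\big)
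$$
in $L^2$, with standard Gaussian measure on $g\in\mathbb R^d$ and Lebesgue measure on $s\in\mathbb R$. Then $|\psi(x)-\psi(y)|^2=\sqrt{\pi/2}\;\mathbb E|\langle g,x-y\rangle|=\|x-y\|_2$.

The algorithm keeps an *anchor* $c_t$ in the Hilbert space. The anchor is attracted by the current minimizer and repelled by the previous decision.

**Algorithm 1 (Anchored Greedy).** Given $\tau\in(0,2/5]$, set $\theta=\frac54+2\tau$, $b=\frac1{1+\theta}$ and $c_0=\psi(x_0)$. In round $t$, observe $f_t$ and set
$$
c_t=c_{t-1}+\tau\big(\psi(v_t)-c_{t-1}\big)-\tau b\big(\psi(x_{t-1})-c_{t-1}\big), \tag{4}
$$
$$
x_t\in\operatorname*{argmin}_{x\in\mathcal X}\big\{f_t(x)+m(x,x_{t-1})+\theta|\psi(x)-c_t|^2\big\}. \tag{5}
$$

The objective in (5) resembles that of R-OBD (Goel et al., 2019), with the anchor in place of $v_t$.

The map $\psi$ never has to be evaluated. By (4), $c_t=\sum_i\beta_i\psi(z_i)$ with $\sum_i\beta_i=1$, where the $z_i$ are minimizers and decisions seen so far. Hence
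$$
|\psi(x)-c_t|^2=\sum_i\beta_i\,m(x,z_i)-\sum_i\beta_i|\psi(z_i)-c_t|^2, \tag{6}
$$
and the last sum does not depend on $x$.

### 4.2 Polyhedral Functions

**Theorem 3.** *Let $m(x,y)=\|x-y\|_2$ and $0<\alpha\le2/13$, and suppose that each $f_t$ is $\alpha$-polyhedral. In every dimension, Algorithm 1 with $\tau=13\alpha/5$ satisfies*
$$
\mathrm{ALG}\le\Big(\frac{45}{32\alpha}+\frac{31}{8}\Big)\mathrm{OPT}.
$$

**Remark:** This ratio is smaller than $2/\alpha$ whenever $\alpha<19/124\approx0.153$. In that range, the naive algorithm is suboptimal in every Euclidean space.

We complement Theorem 3 with two lower bounds.

**Theorem 4.** *Let $\alpha\in(0,1]$, and suppose that either*

1. *the norm is $\ell_2$ and $\rho<\frac7{6\alpha}$, or*
2. *the norm is $\ell_\infty$ and $\rho<\frac2\alpha$.*

*Then, on a ball of sufficiently large dimension, no deterministic algorithm is $\rho$-competitive for $\alpha$-polyhedral functions.*

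**Remark:** The proof of Zhang et al. (2026, Theorem 1) uses only the triangle inequality, so the naive algorithm is $(2/\alpha)$-competitive in every norm. Therefore $2/\alpha$ is the exact optimal dimension-free ratio under $\ell_\infty$, and Theorem 3 cannot extend to all norms.

### 4.3 Quadratic Growth Functions

**Definition 2.** A function $f:\mathcal X\to\mathbb R_+$ has *$\lambda$-quadratic growth* if it has a minimizer $v$ such that $f(x)-f(v)\ge\frac\lambda2\|x-v\|_2^2$ for all $x\in\mathcal X$.

**Theorem 5.** *Let $m(x,y)=\frac12\|x-y\|_2^2$, and consider hitting costs with $\lambda$-quadratic growth. If $\lambda\le1/250$, then in every dimension Algorithm 1 with $\tau=(16\lambda)^{1/3}$ satisfies*
$$
\mathrm{ALG}\le\Big(\frac{45}{32\lambda}+\frac4{\lambda^{2/3}}\Big)\mathrm{OPT}.
$$
*Conversely, if $\rho<\frac{18}{13\lambda}$, then no deterministic algorithm is $\rho$-competitive on the unit ball of sufficiently large dimension.*

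**Remark:** Accounting for the switching cost thus improves the ratio $1+4/\lambda$ even without convexity, by a factor that tends to $128/45\approx2.84$. The leading constants of the two bounds in Theorem 5 differ by a factor of $65/64$.

## 5. Analysis

This section proves the five theorems. The lemmas stated along the way are proved in the appendices.

### 5.1 Proof of Theorem 1

Let $\mathrm{OPT}_t=\min_xw_t(x)$, so that $\mathrm{OPT}_0=0$ and $\mathrm{OPT}_T=\mathrm{OPT}$. By (1), each $w_t$ is $1$-Lipschitz. Since $f_t\ge0$, it follows that $w_t\ge w_{t-1}$. In particular, $w_t\ge w_0$ is coercive, so all the minima exist.

Let $H_t$ be the minimum value in (2), and define
$$
\Delta_t=H_t-w_{t-1}(x_{t-1}).
$$
The first lemma collects standard properties of work function algorithms.

**Lemma 1.** *We have $\Delta_t\ge0$ and $\mathrm{ALG}\le4\sum_{t=1}^T\Delta_t$. Moreover,*
$$
H_t\le w_t(x)+\tfrac13\|x-x_{t-1}\|\qquad\text{for all }x\in\mathbb R^d. \tag{7}
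$$

The second lemma is the only place where the polyhedral condition is used. It bounds the work function from below by a cone centered at the average of the recent minimizers.

**Lemma 2.** *Let $L=\lceil1/\alpha\rceil$, $s\ge L$ and $z=\frac1L\sum_{i=s-L+1}^sv_i$. Then $w_s(x)\ge\mathrm{OPT}_{s-L}+\|x-z\|$ for all $x\in\mathbb R^d$.*

The third lemma is the key step. Each round places a double cone of height $\Delta_t$ between the graphs of $w_{t-1}$ and $w_t$. These double cones are disjoint subsets of $\mathbb R^{d+1}$, and the weight $\frac13<1$ in (2) confines them to a bounded region. Comparing volumes gives the following bound.

**Lemma 3.** *Let $0\le s<s'\le T$, and suppose that $a\in\mathbb R$ and $z\in\mathbb R^d$ satisfy $w_s(x)\ge a+\|x-z\|$ for all $x\in\mathbb R^d$. Then*
$$
\sum_{t=s+1}^{s'}\Delta_t^{d+1}\le2^d\Big(\frac43\big(\mathrm{OPT}_{s'}-a\big)\Big)^{d+1}.
$$

We divide the rounds into blocks of length $L$. Let $J=\lceil T/L\rceil$, $s_{-1}=0$, and $s_j=\min(jL,T)$ for $0\le j\le J$.

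For $1\le j\le J$, the hypothesis of Lemma 3 holds with $s=s_{j-1}$, $s'=s_j$ and $a=\mathrm{OPT}_{s_{j-2}}$. For $j=1$, this is the definition of $w_0$. For $j\ge2$, it is Lemma 2. By Hölder's inequality and Lemma 3,
$$
\sum_{t=s_{j-1}+1}^{s_j}\Delta_t
\le L^{\frac d{d+1}}\Big(\sum_{t=s_{j-1}+1}^{s_j}\Delta_t^{d+1}\Big)^{\frac1{d+1}}
\le\frac43(2L)^{\frac d{d+1}}\big(\mathrm{OPT}_{s_j}-\mathrm{OPT}_{s_{j-2}}\big).
$$
The differences on the right sum to $\mathrm{OPT}_{s_J}+\mathrm{OPT}_{s_{J-1}}\le2\,\mathrm{OPT}$. Lemma 1 then gives
$$
\mathrm{ALG}\le\frac{32}3(2L)^{d/(d+1)}\,\mathrm{OPT}.
$$
The second inequality of the theorem follows from $2L\le4/\alpha$ and $128/3<43$. ∎

### 5.2 Proof of Theorem 2

All our lower bounds use hitting costs of the form
$$
f_t(x)=\alpha\,m(x,v_t)+4\operatorname{dist}(x,S_t), \tag{8}
$$
where $S_t\subseteq\mathcal X$ is a finite set containing $v_t$. They satisfy $f_t(v_t)=0$ and $f_t(x)\ge\alpha\,m(x,v_t)$. When $m$ is a norm distance, they are therefore $\alpha$-polyhedral, and they are $(4+\alpha)$-Lipschitz.

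Let $y_0=x_0$, and let $y_t$ be a point of $S_t$ nearest to $x_t$. We choose $S_t$ and $v_t$ as functions of $y_0,\dots,y_{t-1}$. Since the algorithm is deterministic, this defines a fixed input sequence.

**Lemma 4.** *Suppose that $m$ is a norm distance, or that $m(x,y)=\frac12\|x-y\|_2^2$ and $\mathcal X$ is the Euclidean unit ball. For the costs (8), $\mathrm{ALG}\ge\sum_{t=1}^Tm(y_t,y_{t-1})$.*

Set $r=\frac12\alpha^{1/(d+1)}$. Let $q_1=0,q_2,\dots,q_n$ be a maximal subset of the unit ball with pairwise distances at least $2r$. By maximality, the balls of radius $2r$ around these points cover the unit ball. Comparing volumes gives
$$
n\ge(2r)^{-d}=\alpha^{-d/(d+1)}.
$$
Fix a unit vector $e$, and let $P\subseteq\mathcal X$ be the union of the $n$ pairs $\{q_i,q_i+re\}$. These $2n$ points have pairwise distances at least $r$.

In round $t$, take $S_t=P\setminus\{y_{t-1}\}$ and any $v_t\in\{0,re\}\cap S_t$. Then $y_t$ and $y_{t-1}$ are distinct points of $P$, so Lemma 4 gives $\mathrm{ALG}\ge rT$.

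Each round excludes one point of $P$. Hence some pair contains the excluded point in at most $T/n$ rounds. The comparator moves to the point $q_i$ of this pair, and it switches within the pair whenever its position is excluded. It always lies in $S_t$ and within distance $1+r$ of $v_t$. Therefore
$$
\mathrm{OPT}\le1+\frac{rT}n+\alpha(1+r)T
=1+rT\Big(\frac1n+\frac\alpha r+\alpha\Big)
\le1+4\alpha^{d/(d+1)}rT.
$$
Substituting both bounds into $\mathrm{ALG}\le\rho\,\mathrm{OPT}+C$ and letting $T\to\infty$ proves the theorem. ∎

### 5.3 Proof of Theorem 3

Subtracting $f_t(v_t)$ from $f_t$ leaves the decisions unchanged and lowers $\mathrm{ALG}$ and $\mathrm{OPT}$ by the same nonnegative amount. Since the claimed ratio exceeds $1$, we may assume that $f_t(v_t)=0$. Define
$$
\mu=\frac58(1+\theta)=\frac{45}{32}+\frac54\tau,\qquad\kappa=\frac\mu\tau-\frac58\theta>0,
$$
and the potential
$$
\Phi_t(u)=\kappa|\psi(u)-c_t|^2+\theta|\psi(x_t)-c_t|^2.
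$$

**Lemma 5.** *Suppose that $m$ has the form (3) and $f_t(v_t)=0$. For every $\tau\in(0,2/5]$ and $u\in\mathcal X$, Algorithm 1 satisfies*
$$
f_t(x_t)+m(x_t,x_{t-1})+\Phi_t(u)-\Phi_{t-1}(u)
\le\frac58f_t(u)+\mu\,m(u,v_t)-\frac\tau4|\psi(v_t)-c_{t-1}|^2.
$$

Let $\rho=\frac58+\frac\mu\alpha=\frac{45}{32\alpha}+\frac{31}8$. By the polyhedral condition, the right-hand side in Lemma 5 is at most $\rho f_t(u)$.

It remains to account for the movement of the comparator. Since $1-b=\theta b$, the update (4) can be written as
$$
c_t=(1-\tau\theta b)\,c_{t-1}+\tau\psi(v_t)-\tau b\,\psi(x_{t-1}).
$$
We claim that the coefficients in (6) satisfy $\sum_i|\beta_i|\le B$, where
$$
B=\frac{1+b}{\theta b}=\frac{2+\theta}{\theta}\le\frac{13}5.
$$
This holds at $t=0$ because $B\ge1$. It is preserved by the update because $(1-\tau\theta b)B+\tau+\tau b=B$.

By (6) and the triangle inequality, each $\Phi_t$ is therefore Lipschitz with constant
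$$
\kappa B\le\frac{13\mu}{5\tau}=\frac\mu\alpha\le\rho.
$$
For any comparator sequence with $u_0=x_0$, we obtain
$$
f_t(x_t)+m(x_t,x_{t-1})+\Phi_t(u_t)-\Phi_{t-1}(u_{t-1})\le\rho\big(f_t(u_t)+m(u_t,u_{t-1})\big). \tag{9}
$$
Summing (9) and using $\Phi_0(u_0)=0\le\Phi_T(u_T)$ completes the proof. ∎

### 5.4 Proof of Theorem 4

We use the costs (8) in dimension $d=T+1$, with standard basis $e_1,\dots,e_d$. All indices are initially *live*, and each round deletes at most one. Some index $j^*$ therefore stays live throughout.

**Case 1: the $\ell_2$-norm.** Let $\mathcal X$ be the unit ball and $x_0=e_1$. In round $t$, choose $v_t$ as follows.

- If $y_{t-1}=e_i$, delete $i$ and set $v_t=-\frac23e_i$.
- If $y_{t-1}=v_{t-1}$, set $v_t=-\frac34\,v_{t-1}/\|v_{t-1}\|_2$.

Then let $S_t=\{v_t\}\cup\{e_j:j\text{ live}\}$. Each $v_t$ is a multiple of a deleted basis vector, so it is orthogonal to all live ones.

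Say that $y_t$ is in state $0$, $1$ or $2$ if its norm is $1$, $\frac23$ or $\frac34$, respectively. Let $\delta_t=\|y_t-y_{t-1}\|_2$ and $\sigma_t=\|e_{j^*}-v_t\|_2$. The possible transitions in round $t$ are the following.

| Transition | $0\to0$ | $0\to1$ | $1\to0$ | $1\to2$ | $2\to0$ | $2\to2$ |
|---|---|---|---|---|---|---|
| $\delta_t$ | $\sqrt2$ | $5/3$ | $\sqrt{13}/3$ | $17/12$ | $5/4$ | $3/2$ |
| $\sigma_t$ | $\sqrt{13}/3$ | $\sqrt{13}/3$ | $5/4$ | $5/4$ | $5/4$ | $5/4$ |

The transition graph has four simple cycles, along which the sums have these ratios.

| Cycle | $0\to0$ | $2\to2$ | $0\to1\to0$ | $0\to1\to2\to0$ |
|---|---|---|---|---|
| $\sum\delta_t/\sum\sigma_t$ | $>1.176$ | $6/5$ | $>1.169$ | $>1.170$ |
| $\sum\delta_t^2/\sum\sigma_t^2$ | $18/13$ | $36/25$ | $608/433$ | $457/329$ |

Every entry in the first row exceeds $7/6$, and every entry in the second is at least $18/13$. A walk on three states decomposes into simple cycles and a path with at most two edges. Since $\sigma_t\le5/4$, we obtain
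$$
\sum_{t=1}^T\delta_t\ge\frac76\Big(\sum_{t=1}^T\sigma_t-\frac52\Big),\qquad
\sum_{t=1}^T\delta_t^2\ge\frac{18}{13}\Big(\sum_{t=1}^T\sigma_t^2-\frac{25}8\Big). \tag{10}
$$
Lemma 4 gives $\mathrm{ALG}\ge\sum_t\delta_t$. The comparator that moves to $e_{j^*}$ and stays there gives $\mathrm{OPT}\le\sqrt2+\alpha\sum_t\sigma_t$. Since $\sum_t\sigma_t\ge T$, we have $\mathrm{ALG}/\mathrm{OPT}\ge\frac7{6\alpha}-o(1)$ as $T\to\infty$, uniformly over algorithms.

**Case 2: the $\ell_\infty$-norm.** Let $\mathcal X=[-2,2]^d$ and $x_0=2e_1$. In round $t$, choose $v_t$ as follows.

- If $y_{t-1}=2e_i$, delete $i$, and let $v_t$ have entry $-1$ at $i$ and $+1$ elsewhere.
- If $y_{t-1}=v_{t-1}$, obtain $v_t$ from $v_{t-1}$ by flipping the sign at the most recently deleted index.

Then let $S_t=\{v_t\}\cup\{2e_j:j\text{ live}\}$. For every live $j$, we have $\|v_t-2e_j\|_\infty=1$. Hence $\mathrm{OPT}\le2+\alpha T$.

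Call the points $2e_j$ *axis points*. A step from $y_{t-1}$ to $y_t$ has length $2$ if both are axis points or both are minimizers. It has length $3$ from an axis point to a minimizer, and length $1$ from a minimizer to an axis point.

Because $y_0$ is an axis point, there are at least as many steps of length $3$ as of length $1$. By Lemma 4, $\mathrm{ALG}\ge2T$. The ratio is thus at least $2T/(2+\alpha T)$, which tends to $2/\alpha$. ∎

### 5.5 Proof of Theorem 5

We keep the notation of Section 5.3 and again assume that $f_t(v_t)=0$, so that $f_t(u)\ge\lambda\,m(u,v_t)$. The condition $\lambda\le1/250$ ensures $\tau\le2/5$. Set
$$
\rho=\frac58+\frac{\mu+\tau/4}{\lambda}
=\frac{45}{32\lambda}+\frac32\,16^{1/3}\lambda^{-2/3}+\frac58
\le\frac{45}{32\lambda}+4\lambda^{-2/3}.
$$
From $\kappa\le\mu/\tau$, $\rho\ge\mu/\lambda$, $\lambda=\tau^3/16$ and $\mu<2$, we get
$$
\frac{\kappa^2}\rho\le\frac{\mu\lambda}{\tau^2}\le\frac\tau8.
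$$
Write $U=\psi(u_t)-c_{t-1}$ and $D=\psi(u_t)-\psi(u_{t-1})$. Then
$$
\begin{aligned}
\Phi_{t-1}(u_t)-\Phi_{t-1}(u_{t-1})
&=\kappa\big(|U|^2-|U-D|^2\big)\le2\kappa\langle U,D\rangle\le\rho|D|^2+\frac{\kappa^2}\rho|U|^2\\
&\le\rho\,m(u_t,u_{t-1})+\frac\tau4m(u_t,v_t)+\frac\tau4|\psi(v_t)-c_{t-1}|^2,
\end{aligned}
$$
where the last step uses $|U|^2\le2m(u_t,v_t)+2|\psi(v_t)-c_{t-1}|^2$. Adding Lemma 5 with $u=u_t$ cancels the last term, and the growth condition then yields (9). Summing over $t$ proves the upper bound.

For the lower bound, use Case 1 of Section 5.4 with the squared switching cost and with $\lambda$ in place of $\alpha$ in (8). These costs have $\lambda$-quadratic growth. Lemma 4 gives $\mathrm{ALG}\ge\frac12\sum_t\delta_t^2$, while $\mathrm{OPT}\le1+\frac\lambda2\sum_t\sigma_t^2$. By the second inequality in (10), $\mathrm{ALG}/\mathrm{OPT}\ge\frac{18}{13\lambda}-o(1)$ as $T\to\infty$. ∎

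## 6. Conclusion and Future Work

For nonconvex $\alpha$-polyhedral hitting costs with $\alpha\le1$, the optimal deterministic competitive ratio in any $d$-dimensional normed space is $\Theta(\alpha^{-d/(d+1)})$. The naive algorithm is therefore polynomially suboptimal in every fixed dimension. Among dimension-free guarantees, it is exactly optimal under the $\ell_\infty$-norm, but suboptimal under the $\ell_2$-norm and its square when the growth parameter is small.

Two gaps remain.

1. We have not determined the exact Euclidean ratio. The dimension-free leading constant lies in $[7/6,45/32]$, and we do not know whether $2/\alpha$ can be improved for $19/124\le\alpha<1$.
2. Theorem 5 concerns high dimension. The packing argument relies on a Lipschitz work function, so a tight deterministic bound for the squared switching cost in fixed dimension needs a different analysis.

## Appendix A. Proof of Lemma 1

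Fix $x\in\mathbb R^d$, and let $y$ attain the minimum in (1). Since $\|x-y\|+\frac13\|x-x_{t-1}\|\ge\frac13\|y-x_{t-1}\|$, we have
$$
w_t(x)+\tfrac13\|x-x_{t-1}\|\ge w_{t-1}(y)+f_t(y)+\tfrac13\|y-x_{t-1}\|\ge H_t.
$$
This is (7). Taking $x=x_t$ gives $w_t(x_t)\ge w_{t-1}(x_t)+f_t(x_t)$. The reverse inequality follows from (1) with $y=x_t$. Hence
$$
H_t=w_t(x_t)+\tfrac13\|x_t-x_{t-1}\|. \tag{11}
$$
Combining (7), (11) and the triangle inequality gives
$$
w_t(x)+\tfrac13\|x-x_t\|\ge w_t(x_t)\qquad\text{for all }x,
$$
which also holds for $t=0$. Applying this at time $t-1$ with $x=x_t$, we obtain
$$
\Delta_t=f_t(x_t)+\Big(w_{t-1}(x_t)+\tfrac13\|x_t-x_{t-1}\|-w_{t-1}(x_{t-1})\Big)\ge f_t(x_t)\ge0.
$$
By (11), the sum of the $\Delta_t$ telescopes:
$$
\sum_{t=1}^T\Delta_t=w_T(x_T)+\frac13\sum_{t=1}^T\|x_t-x_{t-1}\|.
$$
The total hitting cost is thus at most $\sum_t\Delta_t$, and the total switching cost is at most $3\sum_t\Delta_t$. ∎

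## Appendix B. Proof of Lemma 2

Unrolling (1) gives $u_1,\dots,u_s\in\mathcal X$ such that, with $u_0=x_0$,
$$
w_s(x)=\sum_{t=1}^s\big(f_t(u_t)+\|u_t-u_{t-1}\|\big)+\|x-u_s\|.
$$
Let $W=\{s-L+1,\dots,s\}$. For $i\in W$, the polyhedral condition and $f_i(v_i)\ge0$ give $\|u_i-v_i\|\le f_i(u_i)/\alpha\le Lf_i(u_i)$. Hence
$$
\|x-v_i\|\le\|x-u_s\|+\sum_{t\in W}\|u_t-u_{t-1}\|+Lf_i(u_i).
$$
Averaging over $i\in W$ and using the convexity of the norm, we obtain
$$
\|x-z\|\le\|x-u_s\|+\sum_{t\in W}\big(f_t(u_t)+\|u_t-u_{t-1}\|\big)\le w_s(x)-\mathrm{OPT}_{s-L}.
$$
The last step holds because the first $s-L$ rounds cost at least $\mathrm{OPT}_{s-L}$. ∎

## Appendix C. Proof of Lemma 3

Let $M=\mathrm{OPT}_{s'}-a$, and let $y^*$ minimize $w_{s'}$. Since $\mathrm{OPT}_{s'}\ge w_s(y^*)\ge a+\|y^*-z\|$, we have $\|y^*-z\|\le M$.

Fix $x\in\mathbb R^d$. For $s<t\le s'$, define the possibly empty interval
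$$
I_t(x)=\Big\{h\in\mathbb R:\ w_{t-1}(x_{t-1})+\|x-x_{t-1}\|<h<H_t-\tfrac13\|x-x_{t-1}\|\Big\}.
$$
Its length is $\big(\Delta_t-\frac43\|x-x_{t-1}\|\big)_+$, where $(\cdot)_+$ denotes the positive part.

**The intervals are disjoint.** Every $h\in I_t(x)$ satisfies $h>w_{t-1}(x)$ by the Lipschitz property, and $h<w_t(x)$ by (7). Disjointness follows because $w_t(x)$ is nondecreasing in $t$.

**The intervals lie in a common range.** Every $h\in I_t(x)$ satisfies $h>w_s(x)\ge a+\|x-z\|$. Applying (7) at $y^*$ and using $w_t\le w_{s'}$, we also have
$$
\begin{aligned}
h&<w_t(y^*)+\tfrac13\|y^*-x_{t-1}\|-\tfrac13\|x-x_{t-1}\|\\
&\le\mathrm{OPT}_{s'}+\tfrac13\|x-y^*\|\le a+\tfrac43M+\tfrac13\|x-z\|.
\end{aligned}
$$

Comparing lengths gives, for every $x\in\mathbb R^d$,
$$
\sum_{t=s+1}^{s'}\Big(\Delta_t-\frac43\|x-x_{t-1}\|\Big)_+\le\Big(\frac43M-\frac23\|x-z\|\Big)_+. \tag{12}
$$
Let $\omega$ be the volume of the unit ball. For $A\ge0$, $K>0$ and any center $y$,
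$$
\int_{\mathbb R^d}\big(A-K\|x-y\|\big)_+\,dx=\int_0^A\omega\Big(\frac{A-h}K\Big)^d\,dh=\frac{\omega A^{d+1}}{(d+1)K^d}.
$$
Integrating (12) and cancelling $\omega/(d+1)$ therefore yields
$$
\Big(\frac34\Big)^d\sum_{t=s+1}^{s'}\Delta_t^{d+1}\le\Big(\frac32\Big)^d\Big(\frac43M\Big)^{d+1},
$$
which is the claimed bound. ∎

## Appendix D. Proof of Lemma 4

In both cases, $m$ is $2$-Lipschitz in each argument on $\mathcal X$. Hence
$$
m(y_t,y_{t-1})\le m(x_t,x_{t-1})+2\|x_t-y_t\|+2\|x_{t-1}-y_{t-1}\|.
$$
Sum over $t$, and use $y_0=x_0$ together with $4\|x_t-y_t\|=4\operatorname{dist}(x_t,S_t)\le f_t(x_t)$. ∎

## Appendix E. Proof of Lemma 5

Let $k=\frac58$, $p=\frac38$ and $N=\mu/\tau=\kappa+k\theta$. Write
$$
U=\psi(u)-c_{t-1},\quad V=\psi(v_t)-c_{t-1},\quad Y=\psi(x_{t-1})-c_{t-1},\quad Z=c_t-c_{t-1}.
$$
By (4), $Z=\tau(V-bY)$. Since $\mu b=k$, this gives $NZ=\mu V-kY$.

We compare $x_t$ in (5) with both $u$ and $v_t$, using weights $k$ and $p$. He et al. (2026) use a similar two-point comparison for convex costs, through first-order conditions. Here we need only the global optimality of $x_t$:
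$$
\begin{aligned}
&f_t(x_t)+m(x_t,x_{t-1})+\theta|\psi(x_t)-c_t|^2\\
&\quad\le k\big(f_t(u)+|U-Y|^2+\theta|U-Z|^2\big)+p\big(|V-Y|^2+\theta|V-Z|^2\big).
\end{aligned}
$$
The left-hand side of the lemma is therefore at most $kf_t(u)+\mu\,m(u,v_t)-F$, where
$$
F=\mu|U-V|^2+\kappa|U|^2+\theta|Y|^2-k|U-Y|^2-N|U-Z|^2-p|V-Y|^2-p\theta|V-Z|^2.
$$
It suffices to show that $F\ge\frac\tau4|V|^2$.

The coefficient of $|U|^2$ in $F$ is $\mu+\kappa-k-N=0$. The term linear in $U$ is $2\langle U,kY+NZ-\mu V\rangle=0$. Thus $F$ does not depend on $U$. Substituting $Z=\tau(V-bY)$ gives
$$
F=a_{11}|V|^2+2a_{12}\langle V,Y\rangle+a_{22}|Y|^2,
$$
where
$$
\begin{aligned}
a_{11}&=\mu(1-\tau)-p-p\theta(1-\tau)^2=\tfrac9{16}+\tfrac1{32}\tau-\tfrac7{32}\tau^2-\tfrac34\tau^3,\\
a_{22}&=\theta-1-kb\tau-p\theta b^2\tau^2,\\
a_{12}&=p+k\tau-p\theta b\,\tau(1-\tau).
\end{aligned}
$$
Since $\theta\ge\frac54$, we have $b\le\frac49$ and $\frac59\le\theta b<1$. Together with $\tau\le\frac25$, these bounds give
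$$
a_{11}-\frac\tau4\ge\frac9{16}-\frac9{20}\tau>0,\qquad
a_{22}\ge\frac14+2\tau-\frac5{18}\tau-\frac{\tau^2}6\ge\frac14+\frac85\tau,\qquad
0\le a_{12}\le\frac38+\frac\tau2.
$$
Consequently,
$$
\Big(a_{11}-\frac\tau4\Big)a_{22}-a_{12}^2
\ge\Big(\frac9{16}-\frac9{20}\tau\Big)\Big(\frac14+\frac85\tau\Big)-\Big(\frac38+\frac\tau2\Big)^2
=\tau\Big(\frac{33}{80}-\frac{97}{100}\tau\Big)\ge0.
$$
The quadratic form $F-\frac\tau4|V|^2$ is thus positive semidefinite, which proves the lemma. ∎
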